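# When Do Market Scoring Rules Act As Opinion Pools Over Many Outcomes?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty and Das proved that, for a binary event, the price of a smooth market scoring rule (MSR) facing myopic risk-averse agents is a unanimous, bounded and monotone pool of their beliefs. We determine exactly how far this theorem extends to any finite number of outcomes. We assume smooth rules, full-support beliefs, and one-shot agents with smooth utilities whose budgets do not bind. With three or more outcomes, the logarithmic rule (LMSR) keeps all pairwise odds within the range of its inputs, whatever the utilities. No other rule does so, even for one utility. The LMSR price is monotone for every sequence of agents from a class of utilities if and only if the class is entirely exponential or lies entirely in one explicit budgeted family. These two cases give the logarithmic and linear pools. For every smooth rule we also prove an approximate form of boundedness that is uniform in the number of agents and their utilities. Finally, for three times continuously differentiable utilities and at least three outcomes, we find all rule–utility pairs that keep the price of one given security between its previous price and the trader's valuation.

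## 1 Introduction

Is the price in a market on a three-candidate election a reasonable summary of what the traders believe? The theory of *opinion pools* offers minimal tests. A summary should preserve a consensus, stay within the range of the opinions, and move in the same direction as any one of them (Garg et al. [2004]). A *market scoring rule* (Hanson [2003]) is designed around incentives, and nothing in its definition guarantees these properties.

Chakraborty and Das [2015] showed that, with two outcomes, they hold nonetheless: every well-behaved MSR passes all three tests against myopic risk-averse agents. They also gave two examples. LMSR yields a logarithmic pool when agents have constant absolute risk aversion (CARA), and a linear pool when agents have a particular budgeted utility. Their general argument relies on prices lying on a line.

In this paper, we settle the question for every finite number of outcomes, under the regularity conditions of Sections 2 and 3. Theorem 1 contains the binary statement and shows that, from three outcomes on, those two examples are the only markets that are valid pools for all trading sequences. We then show how much remains true of other markets. In Section 3.1, we identify all price updates that LMSR can produce, and prove that they are bounded for any number of agents and monotone in the two latest beliefs. In Section 3.2, we prove that under any well-behaved rule, agents who nearly agree cannot make the price drift far, however many of them trade. In Section 3.3, we classify the markets that keep a single security's price in range, assuming one more derivative of the utility.

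### 1.1 Related Work

The closest work is that of Chakraborty and Das [2015], who also asked which combinations of rule and utility produce a given pool. Our Theorem 2 answers this for LMSR. That CARA agents produce a logarithmic pool over many outcomes follows from Abernethy et al. [2014]. Peysakhovich and Plagborg-Møller [2012] show that a single risk-averse forecaster shades her reported probability ratios towards one. Chambers et al. [2019] characterize optimal reports by duality for general preferences. Our Lemma 1 is a standard fact of this kind, proved here for completeness. Liu and Saona [2026] redesign the scoring rule to make a CARA agent truthful.

Fortnow and Sami [2012] found a related obstruction at three outcomes: no smooth rule always makes a budget-limited risk-neutral trader move straight towards her belief. Frongillo and Reid [2015] and Yu et al. [2022] study the limits of repeated trading in markets with many outcomes, whereas our concern is the price after each trade.

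Aczél and Wagner [1980] and McConway [1981] characterize the linear pool over three or more outcomes, and similar results hold for the logarithmic pool (see Genest and Zidek [1986], and Feys [2026] for a recent version). These rest on independence or commutation axioms, which we do not impose. Our Lemma 2 ends with the functional equation familiar from that literature. Our monotonicity argument carries a perturbation around a closed path of prices. It is modeled on holonomy in differential geometry, and its two solutions recall the flat exponential and mixture connections of information geometry (Amari and Nagaoka [2000]). It uses no results from that theory.

## 2 Model and definitions

The outcomes are $1,\dots,m$, with $m\ge2$. Let $\Delta$ be the probability simplex, $\Delta^\circ$ its relative interior, $e_x$ its vertices, and $\mathbf 1$ the all-ones vector. The market opens at $p^0\in\Delta^\circ$, which we also denote by $\pi^0$. Agent $i$ has belief $\pi^i\in\Delta^\circ$ and moves the price from $p^{i-1}$ to $p^i$. For a single trade we write $q$ for the old price, $\pi$ for the belief and $p$ for the new price.

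### 2.1 Opinion Pool (OP)

To *tilt* a distribution towards $x$ is to multiply its $x$-th coordinate by a factor greater than one and renormalize.

**Definition 1.** A map $(\Delta^\circ)^{n+1}\to\Delta^\circ$ is a *valid* opinion pool if it has the following properties.

1. **Unanimity:** if all inputs equal $\pi$, so does the output.
2. **Boundedness:** for all $x\ne y$, the output's odds $p_x/p_y$ lie between the smallest and largest of the inputs' odds for $x$ against $y$.
3. **Monotonicity:** tilting one input towards $x$ strictly raises the output's probability of $x$.

For $m=2$ these are the axioms of Chakraborty and Das. For every $m$ they hold for the linear pool (LinOP) $p=\sum_i\omega_i\pi^i$ and the logarithmic pool (LogOP) $p_x\propto\prod_i(\pi^i_x)^{\omega_i}$, with positive weights summing to one. One could instead require bounds on probabilities rather than odds. Section 3.3 treats that reading.

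### 2.2 Market Scoring Rule (MSR)

We use the usual representation of a proper scoring rule (Savage [1971], Gneiting and Raftery [2007]).

**Definition 2.** A rule $s:\Delta^\circ\to\mathbb R^m$ is *well-behaved* if
$$s_x(p)=G(p)+DG(p)[e_x-p],$$
where $G$ is continuous on $\Delta$ and $C^2$ on $\Delta^\circ$, with a Hessian that is positive definite on vectors summing to zero.

Its divergence $D_G(\rho,p)=G(\rho)-\rho\cdot s(p)$ is nonnegative. For $p\ne q$ and sum-zero directions $d,d'$,
$$(p-q)\cdot(s(p)-s(q))>0,\qquad p\cdot Ds(p)[d]=0,\qquad d'\cdot Ds(p)[d]=D^2G(p)[d',d].\tag{1}$$
An agent who moves the price from $q$ to $p$ is paid $c_x=s_x(p)-s_x(q)$ if $x$ occurs. LMSR with parameter $b>0$ is the rule $s_x(p)=b\ln p_x+a_x$. The constants $a_x$ do not affect payments.

## 3 MSR behavior with risk-averse myopic agents

Each agent arrives without holdings, trades once, and maximizes $\sum_x\pi_xu(c_x)$. A *risk-averse utility* is a $C^2$ function on $(c^{\min},\infty)$, where $-\infty\le c^{\min}<0$, with $u'>0$ and $u''<0$. We identify utilities that differ by a positive affine transformation.

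If $c^{\min}$ is finite, $u$ takes its limiting value there and is $-\infty$ below it, and we require $u'(c)\to\infty$ as $c\downarrow c^{\min}$. Chakraborty and Das do not state this last condition. Without it the budget can bind, and strict monotonicity can fail even for $m=2$.

Put $f=u'(0)/u'$ and $A_u=-u''/u'$. The function $f$ is positive, with $f'>0$. A pair $(q,p)$ is *admissible* for $u$ if every $c_x$ exceeds $c^{\min}$. The admissible pairs form an open set containing all pairs $(q,q)$.

**Lemma 1.** *For a well-behaved rule, a risk-averse utility and $q,\pi\in\Delta^\circ$, there is a unique optimal report $p\in\Delta^\circ$. It is characterized by admissibility of $(q,p)$ together with*
$$\pi_x=\frac{p_xf(c_x)}{\sum_yp_yf(c_y)}\qquad\text{for all }x.\tag{2}$$
*In particular, every admissible move is made by an agent with a suitable belief.*

The two utility families studied by Chakraborty and Das are
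$$\mathcal C=\{-e^{-c/\tau}:\tau>0\},\qquad \mathcal L_b=\{\ln(e^{(c+B)/b}-1):B>0\},$$
with $c^{\min}=-\infty$ and $c^{\min}=-B$ respectively.

Let $\mathcal U$ be a set of risk-averse utilities. We say that a market has a property *over $\mathcal U$* if the map $(p^0,\pi^1,\dots,\pi^n)\mapsto p^n$ has it for every $n\ge1$ and all $u_1,\dots,u_n\in\mathcal U$, repetitions allowed. Our main result is the following.

**Theorem 1.** *Consider a well-behaved MSR on $m\ge2$ outcomes and a nonempty set $\mathcal U$ of risk-averse utilities.*

*(a) The market is unanimous over $\mathcal U$. If $m=2$, it is valid over $\mathcal U$.*

*(b) If $m\ge3$, it is bounded over $\mathcal U$ if and only if the rule is LMSR.*

*(c) If $m\ge3$ and the rule is LMSR with parameter $b$, it is monotone over $\mathcal U$ if and only if $\mathcal U\subseteq\mathcal C$ or $\mathcal U\subseteq\mathcal L_b$. Otherwise there is a trading sequence in which tilting the first agent's belief towards an outcome strictly lowers that outcome's final price.*

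*Hence, for $m\ge3$, the market is valid over $\mathcal U$ in exactly two cases: LMSR with $\mathcal U\subseteq\mathcal C$, which is a LogOP, and LMSR with $\mathcal U\subseteq\mathcal L_b$, which is a LinOP.*

**Proof sketch.** Complete proofs of all results are in the Supplementary Material. The binary case is the theorem of Chakraborty and Das. One direction of (b) is Theorem 2(ii) below. The other needs just one trade.

**Lemma 2.** *Let $m\ge3$. If the map $(q,\pi)\mapsto p$ of a well-behaved rule is bounded for some risk-averse utility, then the rule is LMSR.*

For (c), fix LMSR and define, for $r>e^{c^{\min}/b}$,
$$w_u(r)=\frac{bA_u(b\ln r)}{1+bA_u(b\ln r)}\in(0,1).$$
The *$x$-axis* consists of the prices with some mass $\theta\in(0,1)$ on $x$ and equal mass on all other outcomes. For an admissible trade along it from $\theta$ to $\theta'$, put
$$w=w_u\!\Big(\frac{\theta'}{\theta}\Big),\qquad \bar w=w_u\!\Big(\frac{1-\theta'}{1-\theta}\Big),\qquad
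\lambda=\frac{w(1-\bar w)(1-\theta)+\bar w(1-w)\theta}{(1-\bar w)(1-\theta')+(1-w)\theta'}.\tag{3}$$
The trade multiplies a small perturbation of the log-odds by $\lambda$ along the axis and by $\bar w$ across it. We call $\lambda/\bar w$ its *distortion*. A *round trip* is a finite sequence of such trades on one axis, by agents with utilities in $\mathcal U$, that ends where it began. Its distortion is the product of those of its trades.

**Lemma 3.** *Let $m\ge3$. If some round trip has distortion different from $1$, then the reversal described in Theorem 1(c) occurs.*

**Lemma 4.** *If every round trip has distortion $1$, then $\mathcal U\subseteq\mathcal C$ or $\mathcal U\subseteq\mathcal L_b$.*

Repeating a distorting round trip approximates a projection, up to scale, and projections associated with different axes combine to reverse the sign of a perturbation. This gives Lemma 3. For Lemma 4, round trips near $\theta=0$ force $w_u(r)=\kappa_ur^{-\gamma}$, and a round trip across $\theta=1/2$ forces $\gamma\in\{0,1\}$. □

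Since $\mathcal U$ may be a singleton, the failures do not depend on adversarially varied preferences. Identical agents with logarithmic utility already violate monotonicity in a three-outcome LMSR market. So does any population that mixes $\mathcal C$ with $\mathcal L_b$.

### 3.1 LMSR as an outcome-wise mean for arbitrary risk-averse utilities

Call $M:(0,\infty)^2\to(0,\infty)$ a *regular mean* if it is $C^1$ and homogeneous of degree one, has positive partial derivatives, and satisfies $M(1,1)=1$ and $M(1,z)\to\infty$ as $z\to\infty$.

**Theorem 2.** *Consider LMSR on $m\ge2$ outcomes, with arbitrary risk-averse agents.*

*(i) The possible price updates are exactly the maps*
$$p_x=M(q_x,t\pi_x),\tag{4}$$
*where $M$ is a regular mean and $t>0$ is the unique number for which $p$ sums to one. The utility $u$ gives $M(a,z)=a\,h^{-1}(z/a)$, where $h(r)=rf(b\ln r)$.*

*(ii) For every $n$, the map to $p^n$ is bounded.*

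*(iii) It is monotone in the last two inputs $\pi^{n-1}$ and $\pi^n$. In general "two" cannot be replaced by "three".*

Weighted geometric and arithmetic means give LogOP and LinOP. Every other regular mean also arises from some risk-averse utility.

### 3.2 Approximate boundedness for every well-behaved MSR

By Lemma 2, with three or more outcomes any other rule can leave the range of its inputs in one trade. The next result limits how far such excursions can accumulate. Write $\mathrm{TV}(\rho,p)=\frac12\|\rho-p\|_1$.

**Theorem 3.** *Consider a well-behaved MSR on $m\ge2$ outcomes and any sequence of risk-averse agents. Suppose that $\rho\in\Delta^\circ$ and $K\ge1$ satisfy $\pi^i_x/\pi^i_y\le K\rho_x/\rho_y$ for all $i\ge1$ and all $x,y$. Then, for every $n$,*
$$D_G(\rho,p^n)\le\max\Big\{D_G(\rho,p^0),\ \sup_{p\in\Delta^\circ:\ \mathrm{TV}(\rho,p)\le1-1/K}D_G(\rho,p)\Big\}.$$

For fixed $G$ and $\rho$, the supremum is $O((K-1)^2)$ as $K\downarrow1$. For the quadratic rule, $D_G(\rho,p)=\|\rho-p\|_2^2\le2\,\mathrm{TV}(\rho,p)^2$. So if all agents' odds are within a factor $K$ of the opening odds, the quadratic rule satisfies
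$$\|p^n-p^0\|_2\le\sqrt2\,(1-1/K),$$
whatever the number of outcomes, the number of agents and their utilities.

### 3.3 Boundedness for a single security

A *security* is a nonconstant vector $\phi\in\mathbb R^m$, such as the indicator of an event. Its price is $\mu_p=\phi\cdot p$. A rule–utility pair is *$\phi$-bounded* if $\mu_p$ lies weakly between $\mu_q$ and $\mu_\pi$ for all $q,\pi\in\Delta^\circ$.

**Theorem 4.** *Let $m\ge3$, let $s$ be well-behaved, and let $u$ be a $C^3$ risk-averse utility. The pair is $\phi$-bounded if and only if, for some $b>0$, we have $u\in\mathcal L_b$ and*
$$s_x(p)=b\ln p_x+g(\mu_p)+g'(\mu_p)(\phi_x-\mu_p)+a_x,\tag{5}$$
*with constants $a_x$ and a $C^2$ function $g$ on $(\min\phi,\max\phi)$. If the pair is also $\psi$-bounded, with $\mathbf 1,\phi,\psi$ linearly independent, then the rule is LMSR and the update is a LinOP.*

Thus, for a $C^3$ utility outside the families $\mathcal L_b$, every nontrivial event is sometimes priced out of range under every well-behaved rule. If boundedness is required of all outcome probabilities, only the linear pool remains.

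## 4 Discussion and future work

With two outcomes, the pooling axioms restrict neither the rule nor the agents in our model. With more, boundedness determines the rule, and monotonicity then leaves two families of utilities.

Our results do not quantify the failure of monotonicity. The sequences in Lemma 3 may be long, and the resulting price change may be small. It would be useful to find the shortest reversing sequence for a given utility. We also leave open which rules other than LMSR can be monotone without being bounded, and whether Theorem 4 holds for utilities that are only $C^2$.

# Supplementary Material

## A The optimal trade

**Proof of Lemma 1.** Let
$$\mathcal P=\{c\in\mathbb R^m:\rho\cdot(c+s(q))\le G(\rho)\text{ for all }\rho\in\Delta\}.$$
This set is closed and convex, and it contains every payment vector $s(p)-s(q)$, including $0$. Taking $\rho=e_x$ shows that its coordinates are bounded above. Taking $\rho=p$ shows that $s(p)-s(q)$ maximizes $p\cdot c$ over $\mathcal P$.

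The objective $U(c)=\sum_x\pi_xu(c_x)$ is upper semicontinuous and strictly concave where finite, and $u(c)\to-\infty$ as $c\to-\infty$. Hence $\{c\in\mathcal P:U(c)\ge U(0)\}$ is compact, and $U$ has a unique maximizer $c^*$ on $\mathcal P$. No coordinate of $c^*$ equals $c^{\min}$, since $\varepsilon\mapsto U((1-\varepsilon)c^*)$ would then have right derivative $+\infty$ at $0$.

Define $p\in\Delta^\circ$ by $p_x\propto\pi_xu'(c^*_x)$. By the first-order condition, $c^*$ maximizes $p\cdot c$ over $\mathcal P$. So $\rho\mapsto\rho\cdot(c^*+s(q))$ is an affine minorant of $G$ that touches it at $p$. It must be the tangent at $p$, which gives $c^*=s(p)-s(q)$. Thus $p$ is optimal, $(q,p)$ is admissible, and (2) holds. The optimal report is unique because $s$ is injective by (1).

Conversely, suppose that $(q,p)$ is admissible and satisfies (2). Then the gradient of $U$ at $s(p)-s(q)$ is a positive multiple of $p$, so this point maximizes $U$ over $\mathcal P$ by concavity. □

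**Proof of Theorem 1(a).** If $\pi=q$, then $p=q$ solves (2). Unanimity follows by induction.

For $m=2$, identify each distribution with its first coordinate. Then $s_1$ is strictly increasing, $s_2$ is strictly decreasing, and (2) reads
$$\frac{\pi}{1-\pi}=\frac{p}{1-p}\cdot\frac{f(s_1(p)-s_1(q))}{f(s_2(p)-s_2(q))}.$$
The right side is strictly increasing in $p$ and strictly decreasing in $q$. So $p$ is strictly increasing in $\pi$ and in $q$, and $p^n$ is strictly increasing in every input. Together with unanimity, this gives boundedness. □

## B LMSR as an outcome-wise mean

**Proof of Theorem 2(i).** Let $r^{\min}=e^{c^{\min}/b}$. The $C^1$ function $h(r)=rf(b\ln r)$ satisfies $h(1)=1$ and
$$rh'(r)/h(r)=1+bA_u(b\ln r)>1.$$
We have $h(r)\ge r$ for $r\ge1$. Also $h(r)\to0$ as $r\downarrow r^{\min}$: if $r^{\min}=0$ this is because $h(r)\le r$ for $r\le1$, and otherwise because $f\to0$. So $h$ is an increasing $C^1$ diffeomorphism from $(r^{\min},\infty)$ onto $(0,\infty)$.

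The function $M(a,z)=ah^{-1}(z/a)$ has elasticities $w_u(r)$ in $a$ and $1-w_u(r)$ in $z$, where $r=M(a,z)/a$. It is therefore a regular mean. Equation (2) says that $q_xh(p_x/q_x)=t\pi_x$ for some $t>0$, which is (4). The sum $\sum_xM(q_x,t\pi_x)$ has positive derivative in $t$. Hence $t$ is unique, and $t$ and $p$ are $C^1$ functions of $(q,\pi)$.

Conversely, let $M$ be a regular mean. Then $M(1,\cdot)$ is an increasing $C^1$ diffeomorphism onto some interval $(r^{\min},\infty)$ with $0\le r^{\min}<1$. By Euler's identity its elasticity lies in $(0,1)$, so its inverse $h$ has elasticity greater than $1$. Setting $u'(b\ln r)=r/h(r)$ defines a $C^2$ utility with $u'>0$ and $u''<0$. If $r^{\min}>0$, then $u'\to\infty$ at the lower endpoint. This utility produces $M$. □

We record two consequences.

**The two families.** For $u\in\mathcal C$ we have $h(r)=r^{1+b/\tau}$, so $M(a,z)=a^\kappa z^{1-\kappa}$ with $\kappa=b/(b+\tau)$. For $u\in\mathcal L_b$ and $\kappa=e^{-B/b}$,
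$$f(c)=\frac{1-\kappa e^{-c/b}}{1-\kappa},\tag{6}$$
so $M(a,z)=\kappa a+(1-\kappa)z$ and $t=1$. Iterating within one family gives a LogOP or a LinOP with positive weights, and both are monotone.

Conversely, suppose a risk-averse utility satisfies (6) on its domain, for some $\kappa\in(0,1)$. Positivity of $f$ gives $c^{\min}\ge b\ln\kappa$, and the condition $u'\to\infty$ gives equality. Integrating $1/f$ shows that $u\in\mathcal L_b$.

**Perturbations.** With $w_x=w_u(p_x/q_x)$, differentiating (4) gives
$$d\ln p_x=w_x\,d\ln q_x+(1-w_x)(d\ln\pi_x+d\ln t).$$
The term $d\ln t$ is determined by $\sum_xp_x\,d\ln p_x=0$. So if $\pi$ is fixed and $\ln q$ changes at rate $\xi$, where $q\cdot\xi=0$, then $\ln p$ changes at rate
$$(J\xi)_x=w_x\xi_x+(1-w_x)\nu,\qquad \nu=-\frac{\sum_yp_yw_y\xi_y}{\sum_yp_y(1-w_y)}.\tag{7}$$

Let $o$ be the uniform distribution and $v_x=e_x-\mathbf 1/m$. If $p^0=\pi^1=o$, then $p^1=o$. Tilting $\pi^1$ towards outcome $1$ by a factor $e^\varepsilon$ then changes $\ln p^1$ at the rate
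$$(1-w_{u_1}(1))\,v_1\qquad\text{at }\varepsilon=0.\tag{8}$$

**Proof of Theorem 2(ii).** Suppose $q_x\ge kq_y$ and $\pi_x\ge k\pi_y$ for some $k>0$. Then
$$p_x\ge M(kq_y,kt\pi_y)=kp_y.$$
Induction gives the lower bound on the odds. Exchanging $x$ and $y$ gives the upper bound. □

**Proof of Theorem 2(iii).** Tilt $\pi$ towards $x$ with $q$ fixed. All the numbers $t\pi_y$ with $y\ne x$ are multiplied by a common factor, and $t\pi_x$ by a larger one. The common factor is less than $1$, since the prices would otherwise sum to more than one. So every $p_y$ with $y\ne x$ falls, and $p_x$ rises.

Next, fix $\pi$, and suppose that $q_x$ rises while all other $q_y$ fall. If $t$ does not fall, $p_x$ rises by (4). If $t$ falls, every $p_y$ with $y\ne x$ falls, so $p_x$ rises again. These two observations give monotonicity in the last two inputs.

For the third-last input, take $m=n=3$ and $p^0=\pi^1=o$. Use Lemma 1 to choose beliefs that give $p^2=(0.1,0.6,0.3)$ and $p^3=o$. In each of the last two trades the three ratios $p_x/q_x$ are distinct. Any positive continuous function on $\mathbb R$ equals $A_u$ for some risk-averse $u$ with $c^{\min}=-\infty$. We may therefore prescribe the vector $(w_1,w_2,w_3)\in(0,1)^3$ of each trade freely.

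Let these vectors approach $(1,1,0)$ and $(0,1,1)$ respectively. In the limit, (7) gives
$$3v_1=(2,-1,-1)\ \mapsto\ (2,-1,\tfrac43)\ \mapsto\ (-\tfrac13,-1,\tfrac43).$$
The denominators in (7) stay away from zero. So for vectors near these limits, (8) shows that a small tilt of $\pi^1$ towards outcome $1$ lowers $p^3_1$. □

## C The classification

**Proof of Lemma 2.** Fix $x\ne y$ and an admissible pair with $p_x/p_y=q_x/q_y$. Perturb $q$ so that its odds are slightly below those of $p$. By boundedness, the belief (2) that produces the perturbed move has odds at least those of $p$. Perturbing the other way gives the opposite inequality.

Since (2) is continuous in $q$, the belief for the original pair satisfies $\pi_x/\pi_y=p_x/p_y$. Hence $f(c_x)=f(c_y)$, and so $c_x=c_y$.

Nearby pairs are admissible, so $s_x-s_y$ is locally constant on each level set of $p_x/p_y$. These sets are convex. Therefore
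$$s_x(p)-s_y(p)=k_{xy}(\ln(p_x/p_y))$$
for a $C^1$ function $k_{xy}$ on $\mathbb R$. For distinct $x,y,z$ and all real $\alpha,\beta$, it follows that
$$k_{xy}(\alpha)+k_{yz}(\beta)=k_{xz}(\alpha+\beta).$$
Differentiating gives $k_{xy}'(\alpha)=k_{xz}'(\alpha+\beta)=k_{yz}'(\beta)$. So all the functions $k_{xy}$ are affine, with a common slope $b$.

Thus $s_x(p)=b\ln p_x+a_x+k(p)$, where $k$ does not depend on $x$. By (1), $Dk=0$ and $b>0$. □

**Proof of Lemma 3.** Consider a trade on the $x$-axis from $\theta$ to $\theta'$. If $\xi_x=0$ and $\sum_y\xi_y=0$, then $\nu=0$ in (7), so $J\xi=\bar w\xi$.

The vector $J(e_x-\theta\mathbf 1)$ is constant off $x$ and has mean zero under $p$. It therefore equals $\lambda(e_x-\theta'\mathbf 1)$ for some $\lambda$, and (7) gives
$$\lambda(1-\theta')=w(1-\theta)+(1-w)\nu,\qquad -\lambda\theta'=-\bar w\theta+(1-\bar w)\nu.$$
Eliminating $\nu$ yields the value of $\lambda$ in (3).

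We may assume that the distorting round trip starts at $o$. Indeed, join $o$ to its starting point, and back, by small admissible steps. We obtain two round trips from $o$, one with the given trip inserted and one without. Their distortions differ, so at least one of them has distortion $\sigma\ne1$.

By symmetry, this trip can be run on every axis. Choose the beliefs that produce it by Lemma 1, and hold them fixed. On the space of sum-zero vectors, the derivative of the final log-price with respect to the initial one is a positive multiple of
$$L_x=I+(\sigma-1)\Pi_x,$$
where $\Pi_x$ is the Euclidean orthogonal projection onto the line through $v_x$.

Start with $p^0=\pi^1=o$, and follow the first trade by any sequence of these trips. By (8), the response of the final log-price of outcome $1$ to a tilt of $\pi^1$ is a positive multiple of $v_1\cdot Lv_1$, where $L$ is the corresponding product of the $L_x$. It suffices to make this quantity negative.

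Put $a=1/(m-1)$. For $x\ne y$ we have $v_x\cdot v_y=-1/m$ and $\Pi_yv_x=-av_y$.

*Case $\sigma>1$.* Here $\sigma^{-k}L_x^k\to\Pi_x$ as $k\to\infty$, and
$$v_1\cdot\Pi_3\Pi_2v_1=-a^2/m<0.$$
So $L=L_3^kL_2^k$ works for large $k$.

*Case $0<\sigma<1$.* Here $L_x^k\to Q_x=I-\Pi_x$. We have $Q_1Q_2v_1=a(v_2+av_1)$, which is orthogonal to $v_1$. Applying $Q_3$ adds $a^2(1+a)v_3$ to this vector. Hence
$$v_1\cdot Q_3Q_1Q_2v_1=-a^2(1+a)/m<0,$$
and $L=L_3^kL_1^kL_2^k$ works for large $k$. □

**Proof of Lemma 4.** Put $\kappa_u=w_u(1)$ and $\ell_u(y)=\ln(w_u(e^y)/\kappa_u)$. The function $\ell_u$ is continuous on an open interval containing $0$.

*Step 1: each $w_u$ is a power function.* Take $u_1,\dots,u_N\in\mathcal U$ and numbers $y_j$ in the domain of $\ell_{u_j}$, with $\sum_jy_j=0$. Consider the points
$$\theta_j=\varepsilon e^{y_1+\dots+y_j},\qquad 0\le j\le N.$$
As $\varepsilon\to0$, the ratios $(1-\theta_j)/(1-\theta_{j-1})$ tend to $1$, so these points form an admissible round trip for small $\varepsilon$. In trade $j$ we have $\bar w\to\kappa_{u_j}$ and, by (3), $\lambda\to w_{u_j}(e^{y_j})$. Since the distortion is $1$,
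$$\sum_j\ell_{u_j}(y_j)=0.\tag{9}$$

Fix $u_0\in\mathcal U$. Using (9) with two and three terms shows that $\ell_{u_0}$ is odd and additive near $0$. By continuity, $\ell_{u_0}(y)=-\gamma y$ near $0$, for some $\gamma$.

Now take any $u\in\mathcal U$ and any $y$ in the domain of $\ell_u$. Apply (9) to one step $y$ by $u$ followed by $N$ steps $-y/N$ by $u_0$, with $N$ large. This gives $\ell_u(y)=-\gamma y$. So $w_u(r)=\kappa_ur^{-\gamma}$ on its whole domain, with the same $\gamma$ for all $u\in\mathcal U$.

*Step 2: $\gamma\in\{0,1\}$.* Fix $u\in\mathcal U$ and write $\kappa=\kappa_u$. Take $\theta$ slightly below $1/2$, so that $\theta\to1-\theta\to\theta$ is an admissible round trip. Put $r=(1-\theta)/\theta>1$.

In the first trade $w=\kappa r^{-\gamma}$ and $\bar w=\kappa r^\gamma$, so $w\bar w=\kappa^2$. Formula (3) becomes
$$\lambda=\frac{Z-\kappa^2}{1-Z},\qquad Z=w(1-\theta)+\bar w\theta.$$
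The second trade exchanges $w$ with $\bar w$ and $\theta$ with $1-\theta$, so it has the same $\lambda$. The distortion of the trip is therefore $\lambda^2/\kappa^2$. Hence $\lambda=\kappa$, which is equivalent to $Z=\kappa$. Since $\theta=1/(1+r)$, this says that $r^{1-\gamma}+r^\gamma=1+r$, or
$$(r^\gamma-1)(r^{1-\gamma}-1)=0.$$

*Step 3: the utilities.* If $\gamma=0$, every $A_u$ is constant. Then $u'$ cannot diverge at a finite point, so $c^{\min}=-\infty$ and $u\in\mathcal C$.

If $\gamma=1$, then $bA_u(c)=\kappa_u/(e^{c/b}-\kappa_u)$. Integrating $f'/f=A_u$ with $f(0)=1$ gives (6), so $u\in\mathcal L_b$. □

**Proof of Theorem 1(b) and (c).** Part (b) follows from Lemma 2 and Theorem 2(ii). The "if" direction of (c), and the form of the two pools, were shown in Section B. If $\mathcal U$ is contained in neither family, Lemma 4 provides a distorting round trip and Lemma 3 provides the reversal. □

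## D Approximate boundedness

**Proof of Theorem 3.** By induction, it is enough to show that each trade satisfies
$$D_G(\rho,p)\le D_G(\rho,q)\qquad\text{or}\qquad\mathrm{TV}(\rho,p)\le1-1/K.$$
With $E_z=\{x:c_x>z\}$, we have
$$D_G(\rho,q)-D_G(\rho,p)=\rho\cdot c=D_G(p,q)+\int_{\mathbb R}\big(\rho(E_z)-p(E_z)\big)\,dz.$$
If the first alternative fails, some $E=E_z$ has $\rho(E)<p(E)$. Both $E$ and $E^c$ are then nonempty. By (2), every ratio $\pi_x/p_x$ on $E$ exceeds every such ratio on $E^c$.

Let $\alpha=\max_x\pi_x/\rho_x$ and $\beta=\min_x\pi_x/\rho_x$, so that $\alpha\le K\beta$. For $x\notin E$,
$$\frac{\pi_x}{p_x}\le\frac{\pi(E)}{p(E)}\le\frac{\pi(E)}{\rho(E)}\le\alpha,\qquad\text{so}\quad p_x\ge\frac{\rho_x}{K}.$$
For $x\in E$,
$$\frac{\pi_x}{p_x}\ge\frac{\pi(E^c)}{p(E^c)}\ge\frac{\pi(E^c)}{\rho(E^c)}\ge\beta,\qquad\text{so}\quad \rho_x\ge\frac{p_x}{K}.$$
Therefore
$$1-\mathrm{TV}(\rho,p)=\sum_x\min(\rho_x,p_x)\ge\frac{\rho(E^c)+p(E)}K\ge\frac1K.\qquad\square$$

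## E Boundedness for a single security

**Proof of Theorem 4.** Call $\{p\in\Delta^\circ:\mu_p=\mu\}$ a *fiber*. Fibers are convex, and their tangent directions are the vectors orthogonal to $\mathbf 1$ and $\phi$. Juxtaposition of vectors denotes the coordinatewise product.

**Necessity.** Take an admissible pair in one fiber. Perturbing $q$ to either side of the fiber, as in Lemma 2, shows that the belief (2) satisfies $\mu_\pi=\mu$. That is,
$$\sum_xp_x(\phi_x-\mu)\,f(s_x(p)-s_x(q))=0.\tag{10}$$

*Step 1: the derivative of $s$ along a fiber.* Fix $q$ such that $\mu=\mu_q$ is not one of the values $\phi_x$. Use the inner product $\langle\xi,\zeta\rangle=\sum_xq_x\xi_x\zeta_x$. For $\xi$ with $\langle\xi,\mathbf 1\rangle=0$, put $H\xi=Ds(q)[q\xi]$. By (1), $H$ is a positive definite operator on this space. Let $V$ be the orthogonal complement of $\{\mathbf 1,\phi\}$ in this inner product. It has dimension $m-2\ge1$.

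Differentiate (10) with respect to $q$ in the direction $q\xi$, where $\xi\in V$. For all $p$ near $q$ in the fiber,
$$\sum_xp_x(\phi_x-\mu)\,f'(s_x(p)-s_x(q))\,(H\xi)_x=0.\tag{11}$$
At $p=q$ this gives $H\xi\in V$. Since $H$ is injective, $HV=V$.

Now differentiate (11) with respect to $p$, at $p=q$, in the direction $q\zeta$, where $\zeta\in V$. This is possible because $f$ is $C^2$. We obtain
$$\langle(\phi-\mu\mathbf 1)\omega,\ H\xi\rangle=0\quad\text{for all }\xi\in V,\qquad\text{where }\omega=f'(0)\zeta+f''(0)H\zeta\in V.$$
So $(\phi-\mu\mathbf 1)\omega=\alpha\mathbf 1+\beta(\phi-\mu\mathbf 1)$ for some scalars $\alpha,\beta$. Taking the inner product with $\mathbf 1$ gives $\alpha=0$, because $\omega\in V$. No coordinate of $\phi-\mu\mathbf 1$ vanishes, so $\omega=\beta\mathbf 1$, and then $\omega\in V$ forces $\omega=0$.

Since $f'(0)>0$ and $H$ is positive definite, it follows that $f''(0)<0$ and
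$$H\zeta=b\zeta\quad\text{on }V,\qquad b=-f'(0)/f''(0)>0.$$
The constant $b$ does not depend on $q$.

*Step 2: the rule.* By Step 1, $s(p)-b\ln p$ has zero derivative along all but finitely many fibers. By continuity, the same holds along every fiber. Thus $s(p)=b\ln p+R(\mu_p)$ for a $C^1$ vector function $R$.

By (1), $p\cdot R'(\mu)=0$ for every $p$ in the fiber at $\mu$. These vectors $p$ span the hyperplane with normal $\phi-\mu\mathbf 1$. So $R'(\mu)=k(\mu)(\phi-\mu\mathbf 1)$ for a continuous scalar function $k$. Choosing $g$ with $g''=k$ and integrating gives (5).

*Step 3: the utility.* Within a fiber we now have $c_y=b\ln(p_y/q_y)$. Put $F(z)=f(-b\ln z)$, so that $F(1)=1$. Equation (10) becomes
$$\sum_yp_y(\phi_y-\mu)\,[F(q_y/p_y)-1]=0.\tag{12}$$
Choose two outcomes with different values of $\phi$, and let $x$ be a third outcome. There is a vector $d$ with $d_x=1$ and $\mathbf 1\cdot d=\phi\cdot d=0$. There is also $\bar p\in\Delta$ whose only zero coordinate is $x$ and for which $\mu=\phi\cdot\bar p\ne\phi_x$.

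For any $z$ in the domain of $F$, set $p=\bar p+\varepsilon d$ and $q=\bar p+\varepsilon zd$. Then $q_x/p_x=z$, and the other ratios tend to $1$ as $\varepsilon\downarrow0$. So for small $\varepsilon$ this is an admissible pair in one fiber. Since $\sum_{y\ne x}(\phi_y-\mu)d_y=-(\phi_x-\mu)$, expanding (12) gives
$$\varepsilon(\phi_x-\mu)\,[F(z)-1-F'(1)(z-1)]+o(\varepsilon)=0.$$
Hence $F$ is affine, with slope $-bf'(0)<0$. This is (6) with $\kappa/(1-\kappa)=bf'(0)$, so $u\in\mathcal L_b$.

**Sufficiency.** Assume (5) and (6), and consider a trade from $q$ to $p$. Let $q^{(\theta)}$ be the distribution proportional to $q_xe^{\theta\phi_x}$. As $\theta$ runs over $\mathbb R$, the mean of $\phi$ under $q^{(\theta)}$ increases strictly through $(\min\phi,\max\phi)$.

Put $\beta=g'(\mu_p)-g'(\mu_q)$. Then $c_x=b\ln(p_x/q_x)+\beta\phi_x+\text{const}$. By (2) and (6), $\pi$ is a positive multiple of $p-\kappa'\tilde q$, where $\tilde q=q^{(-\beta/b)}$ and $\kappa'>0$. Summing coordinates shows that $\kappa'<1$ and
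$$p=(1-\kappa')\pi+\kappa'\tilde q.$$
So $\mu_\pi-\mu_p$ has the sign of $\mu_p-\mu_{\tilde q}$.

If $\mu_p=\mu_q$, then $\tilde q=q$ and $\mu_\pi=\mu_p$. If $\mu_p>\mu_q$, choose $\theta$ such that $q^{(\theta)}$ has mean $\mu_p$. By (1) and (5),
$$0<(q^{(\theta)}-q)\cdot\big(s(q^{(\theta)})-s(q)\big)=(b\theta+\beta)(\mu_p-\mu_q).$$
So $\theta>-\beta/b$, which gives $\mu_p>\mu_{\tilde q}$ and hence $\mu_\pi>\mu_p$. The case $\mu_p<\mu_q$ is symmetric.

**Two securities.** The constant $b=-f'(0)/f''(0)$ is the same for $\phi$ and $\psi$. By (5), every directional derivative of $s-b\ln p$ is a multiple both of $\phi-(\phi\cdot p)\mathbf 1$ and of $\psi-(\psi\cdot p)\mathbf 1$. These vectors are linearly independent, so the derivative vanishes. The rule is therefore LMSR, and the update is a LinOP by Section B. □
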